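# Risk-Premium PCA with Weak Factors: A Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 1 of Pelger and Lettau (2017) describes the leading eigenvalues of risk-premium PCA and the correlation between true and estimated weak factors. As stated, it contains two errors. This paper gives counterexamples and a short proof of the corrected theorem. The model has orthogonally invariant loadings and Gaussian residuals, which may be cross-sectionally correlated but produce no outlying eigenvalue above the bulk. The proof covers any fixed number of factors and any weight $\gamma\ge-1$. It uses one matrix factorization and Chebyshev's inequality at fixed real points. The correlation limit holds up to signs and rotations within ties, outside two boundary cases in which it can fail.

## 1. Introduction

### Motivation

Risk-premium PCA (RP-PCA) gives extra weight to average returns, so that a factor with little variance can still be found through its mean. The main result of Pelger and Lettau (2017), their Theorem 1, says when such a factor is found and how well it is estimated. Results of this type are usually proved by locating the zeros of a random determinant and then analyzing each eigenvector at its random eigenvalue.

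**Goal of this paper:** prove the weak factor theorem without either step.

### Contribution of this paper

**Proof.**

- One factorization yields both the eigenvalues and the eigenvectors.
- Applied to pure noise, the same factorization accounts for cross-sectional correlation.
- Factors above, at and below the detection threshold are read off from one identity.
- The only random matrix results cited concern the spectrum of pure noise.

**Statement.** The 2017 theorem cannot be proved verbatim, because it needs two corrections.

- Its $B$-function has a superfluous factor $c=\lim N/T$ (Example 1).
- The constant $c\sigma_e^2$ in its signal matrix must be replaced by a function $\kappa(z)$ (Example 2). The two coincide for i.i.d. residuals.

The correlation formula also needs provisos in two boundary cases (Example 3). All comparisons refer to the 2017 version. I have not checked them against the journal article, Lettau and Pelger (2020).

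### Literature (partial list)

- **Weak factor models**
  - Paul (2007), Onatski (2012): PCA in spiked and weak factor models.
  - Pelger and Lettau (2017): the estimator, the signal matrix, and the projection on the demeaned factors and the constant. That projection is my starting point.
- **The determinant method**
  - Benaych-Georges and Nadakuditi (2011, 2012): the closest general results, with a proof for rectangular matrices in the second paper.
  - Geng, He, Liu and Zou (2026): a recent abstract version, also based on analytic zero counting.
- **Ideas borrowed here**
  - Counting eigenvalues through a small symmetric matrix is the classical Birman–Schwinger principle. Knowles and Yin (2013) and Shmalo (2026) use real-axis counting for spiked matrices.
  - Noiry (2019) reads eigenvector overlaps from the atoms of a scalar spectral measure, whose convergence comes from cited resolvent limits. Appendix A.4 is a matrix-valued, real-variable form of this idea.

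The individual devices are therefore known. The simplification comes from combining them:

| Step | Benaych-Georges and Nadakuditi (2012) | This paper |
|---|---|---|
| Convergence | Concentration and Ascoli's theorem, uniformly in complex $z$ | A variance bound at one real $z$ |
| Eigenvalues | Continuity of zeros, then an approximation argument for ties | Sylvester's law of inertia, ties included |
| Vectors above the threshold | Kernel and normalization equations at a random point | Identity (6) at a fixed point |
| Vectors below the threshold | Separate theorem, for rank one and under an edge condition | Identity (6), any rank, edge condition only at the threshold |

They obtain almost sure limits. The theorem considered here asserts limits in probability.

### Agenda

Section 2 defines the estimator. Section 3 states the theorem and gives the examples. Section 4 concludes. The proof is in the Appendix.

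## 2. The Model

**Approximate factor model.** The $T\times N$ matrix of excess returns is
$$X=F\Lambda^\top+e,$$
with $K$ factors and $K$ fixed. Let $\hat\mu_F$ and $\hat\Sigma_F$ be the sample mean and covariance of the factors. Sample covariances are centered and divided by $T$.

**Estimator.** Fix $\gamma\ge-1$ and set
$$S_\gamma=\frac1T X^\top\Big(I_T+\frac\gamma T\mathbb 1\mathbb 1^\top\Big)X .$$
Denote its eigenvalues by $\hat\theta_1\ge\dots\ge\hat\theta_N$ and its orthonormal eigenvectors by $v_1,\dots,v_N$. The estimates of $k$ factors, usually $k=K$, are $\hat\Lambda=(v_1,\dots,v_k)$ and $\hat F=X\hat\Lambda$. Their quality is measured by
$$\widehat{\mathrm{Corr}}(F,\hat F)=\hat\Sigma_F^{-1/2}\,\widehat{\mathrm{Cov}}(F,\hat F)\,\widehat{\mathrm{Var}}(\hat F)^{-1/2}.$$

## 3. Weak Factor Model

### Assumption 1: Weak factor model

1. $F$, $\Lambda$ and $e$ are independent, and $N/T\to c\in(0,\infty)$.
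2. $\hat\mu_F\xrightarrow{p}\mu_F$ and $\hat\Sigma_F\xrightarrow{p}\Sigma_F$, where $\Sigma_F$ is positive definite.
3. $O\Lambda$ has the law of $\Lambda$ for every orthogonal $O$, and $\Lambda^\top\Lambda\xrightarrow{p}I_K$.
4. $e=\epsilon\Sigma^{1/2}$, where $\epsilon$ has i.i.d. $N(0,1)$ entries. The eigenvalue distribution of the nonrandom matrix $\Sigma$ converges to a compactly supported law $\nu$.
5. The largest eigenvalue of $e^\top e/T$ converges in probability to $b>0$, the upper end of the support of its limiting eigenvalue distribution $m$.

Items 4 and 5 fix the reading of the source. There too $\Sigma$ serves as the residual covariance, since $\sigma_e^2=\lim\operatorname{tr}\Sigma/N$, and $b$ serves as the edge of the sample noise spectrum. The absence of noise outliers is implicit there. Without it, one large eigenvalue of $\Sigma$ could move $\hat\theta_1$ while leaving $m$ unchanged.

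Three published facts about pure noise are used.

- Under items 1 and 4, the eigenvalue distribution of $e^\top e/T$ converges almost surely to a nonrandom law $m$. If $\nu$ is a point mass, $m$ is the Marchenko–Pastur law (Silverstein 1995).
- Item 5 holds whenever $\|\Sigma\|\to\max\operatorname{supp}\nu>0$ (Bai and Silverstein 1998).
- The Cauchy transform of $m$ has finite, continuous boundary values on $\mathbb R\setminus\{0\}$, and $m$ has a density there (Silverstein and Choi 1995).

### Definition: Noise transforms

For $z>b$, let
$$G(z)=\int\frac{dm(\lambda)}{z-\lambda},\qquad B(z)=\int\frac{\lambda\,dm(\lambda)}{(z-\lambda)^2}=-G(z)-zG'(z),$$
$$q(z)=c\int\frac{\lambda\,dm(\lambda)}{z-\lambda}=c\,(zG(z)-1),\qquad H=\frac{q}{1+q},\qquad \kappa=\frac HG .$$
Both $G$ and $H$ are positive, have negative derivatives and vanish at infinity. They have finite limits at $b$. Put $\sigma^2_{crit}=1/G(b+)$.

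### "Signal" matrix for RP-PCA

Let $A=\big(\Sigma_F^{1/2},\ \sqrt{1+\gamma}\,\mu_F\big)$ and $\Gamma=\operatorname{diag}\big(I_K,\sqrt{1+\gamma}\big)$. Define
$$M(z)=A^\top A+\kappa(z)\Gamma^2=\begin{pmatrix}\Sigma_F+\kappa(z)I_K&\sqrt{1+\gamma}\,\Sigma_F^{1/2}\mu_F\\ \sqrt{1+\gamma}\,\mu_F^\top\Sigma_F^{1/2}&(1+\gamma)\big(\mu_F^\top\mu_F+\kappa(z)\big)\end{pmatrix},$$
with eigenvalues $\theta_1(z)\ge\dots\ge\theta_{K+1}(z)$. Replacing $\kappa(z)$ by $c\sigma_e^2$ gives the source's matrix $M_{RP}$.

The proof works with
$$\Phi(z)=G(z)M(z)=G(z)A^\top A+H(z)\Gamma^2$$
and its eigenvalues $\varphi_i=G\theta_i$. For $b<z<z'$,
$$\Phi(z')\preceq\max\Big\{\frac{G(z')}{G(z)},\frac{H(z')}{H(z)}\Big\}\,\Phi(z).\tag{1}$$
Hence each $\varphi_i$ is strictly decreasing where it is positive. It is also continuous and vanishes at infinity.

**Limiting eigenvalues.** If $\theta_i(b+)>\sigma^2_{crit}$, let $\zeta_i>b$ be the unique solution of $\varphi_i(z)=1$, that is,
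$$\zeta_i=G^{-1}\big(1/\theta_i(\zeta_i)\big).$$
Otherwise, and for all $i>K+1$, let $\zeta_i=b$.

**Limiting directions.** Let $\zeta>b$ be one of these values. Choose the vectors $u_i$ with $\zeta_i=\zeta$ as an orthonormal basis of $\ker(I-\Phi(\zeta))$ that diagonalizes the quadratic form $-\Phi'(\zeta)$ on this kernel. The form is positive definite there, because $-\Phi'$ dominates a positive multiple of $\Phi$. Without ties, $u_i$ is simply the $i$-th eigenvector of $M(\zeta_i)$.

Writing $\theta_i=\theta_i(\zeta_i)$, define $\rho_i>0$ by
$$\rho_i^{-2}=-\zeta_i\,u_i^\top\Phi'(\zeta_i)u_i=1+\theta_iB(\zeta_i)-\frac{\zeta_i\kappa'(\zeta_i)}{\theta_i}\|\Gamma u_i\|^2.\tag{2}$$
If $\zeta_i=b$, set $\rho_i=0$ and choose $u_i$ arbitrarily.

### Theorem 1: RP-PCA under the weak factor model

*Suppose Assumption 1 holds.*

**(a)** *For every fixed $i$, $\hat\theta_i\xrightarrow{p}\zeta_i$.*

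**(b)** *Let $k\le K+1$ satisfy two provisos:*

- *(P1) No tie above the bulk is split: $\zeta_k>\zeta_{k+1}$ or $\zeta_k=b$.*
- *(P2) If $\theta_i(b+)=\sigma^2_{crit}$ for some $i\le k$, then $G'(b+)=-\infty$.*

*Let $D=\operatorname{diag}(\zeta_1,\dots,\zeta_k)$ and $\Xi=(\rho_1u_1,\dots,\rho_ku_k)$, and let $\xi^\top$ be the last row of $\Xi$. Then $\Sigma_{\hat F}=D^{1/2}(I_k-\xi\xi^\top)D^{1/2}$ is positive definite, and*
$$\widehat{\mathrm{Corr}}(F,\hat FO_N)\xrightarrow{p}\begin{pmatrix}I_K&0\end{pmatrix}\Xi\,D^{1/2}\,\Sigma_{\hat F}^{-1/2}.$$
*Here $O_N$ is a random orthogonal matrix that mixes only indices with the same $\zeta_i>b$. If those values are distinct, it only chooses signs.*

### Corollary: RP-PCA for i.i.d. residuals

*Suppose Assumption 1 holds and $\nu$ is a point mass at $\sigma_e^2$, as it is for i.i.d. residuals. Let $\theta_1\ge\dots\ge\theta_{K+1}$ and $\tilde U$ be the eigenvalues and orthonormal eigenvectors of $M_{RP}$. Then $\hat\theta_i\xrightarrow{p}\zeta_i$, and*
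$$(\zeta_i,\rho_i^2)=\begin{cases}\Big(G^{-1}(1/\theta_i),\ \dfrac1{1+\theta_iB(\zeta_i)}\Big)&\text{if }\theta_i>\sigma^2_{crit},\\[2mm](b,\ 0)&\text{otherwise.}\end{cases}$$
*Take $k=K$, and exclude the case $\theta_K=\theta_{K+1}>\sigma^2_{crit}$. With $\rho=\operatorname{diag}(\rho_1,\dots,\rho_K)$ and $\Xi=\tilde U\binom{\rho}{0}$, the limit in Theorem 1(b) holds, and*
$$\Sigma_{\hat F}=D^{1/2}\Big(\Xi^\top\begin{pmatrix}I_K&0\\0&0\end{pmatrix}\Xi+I_K-\rho^2\Big)D^{1/2}.$$

*Proof.* The Marchenko–Pastur equation is
$$z=\frac1G+\frac{\sigma_e^2}{1-c\sigma_e^2G}.\tag{3}$$
It gives $q=c\sigma_e^2G/(1-c\sigma_e^2G)$. Thus $\kappa\equiv c\sigma_e^2$ and $M(z)\equiv M_{RP}$. The density of $m$ vanishes like a square root at $b$, so $G'(b+)=-\infty$ and (P2) holds. The formula for $\Sigma_{\hat F}$ follows from $\Xi^\top\Xi=\rho^2$. ∎

These are the formulas of the 2017 theorem, with $B$ in place of $cB$. In this case $b=\sigma_e^2(1+\sqrt c)^2$ and $\sigma^2_{crit}=\sigma_e^2(c+\sqrt c)$.

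### Example 1: The $B$-function

Take $K=1$, $\gamma=-1$, $\Sigma=I$, $c=4$ and factor variance $\sigma_F^2=4$. Then $\theta_1=8$, and (3) gives $\zeta_1=10$, $G'(10)=-1/48$ and $B(10)=1/12$. The squared correlation tends to
$$\frac1{1+8/12}=\frac35 .$$
The source's normalization $cB$ gives $3/11$. The value $3/5$ agrees with equation (10) of Benaych-Georges and Nadakuditi (2012, arXiv version), applied with aspect ratio $1/4$ and signal $1$.

### Example 2: Unequal residual variances

Take $K=1$, $\gamma=-1$, $N=2T$ and $\Sigma=\operatorname{diag}(2I_T,0)$, so that $c\sigma_e^2=2$. Half the mass of $m$ is at zero. The other half is Marchenko–Pastur with ratio $1$ and variance $2$. Hence
$$b=8,\qquad G(b+)=\tfrac3{16},\qquad H(b+)=\tfrac12,\qquad\kappa(b+)=\tfrac83,\qquad\sigma^2_{crit}=\tfrac{16}3 .$$
For $\sigma_F^2=3$, the source predicts $\hat\theta_1\to b$, because $3+2<16/3$. In fact the limit exceeds $b$, because $3+8/3>16/3$.

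The discrepancy does not depend on $\Sigma$ being singular. If $\nu$ has first two moments $\tau_1,\tau_2$, those of $m$ are $\tau_1$ and $\tau_2+c\tau_1^2$. Expanding at infinity gives
$$\kappa(z)=c\tau_1+c(\tau_2-\tau_1^2)/z+O(z^{-2}).$$
So $\kappa$ is constant only when $\nu$ is a point mass.

### Example 3: Neither proviso can be dropped

Let $k=K=1$. Suppose the limiting absolute correlation jumps as $\sigma_F^2$ crosses a value $s>0$. Let the factor variance tend to $s$ as $T$ grows, from above or from below. Assumption 1 holds with the same limits in both cases. If the approach is slow enough, a diagonal argument gives the two different one-sided limits for the correlation. No formula in the limiting parameters can then be valid at $s$.

- **(P1).** Take i.i.d. residuals, $\mu_F=0$, $\gamma>c^{-1/2}$ and $s=\gamma c\sigma_e^2$. The diagonal entries of $M_{RP}$ cross at $s$, above the threshold. The correlation jumps from $0$ to $\rho_1>0$.
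- **(P2).** Take $\gamma=-1$, suppose $G'(b+)$ is finite, and let $s=(1-H(b+))/G(b+)$. By (2), the squared correlation jumps from $0$ to $-1/\big(b\,(sG'+H')(b+)\big)>0$. Bocchi et al. (2026) study such discontinuous transitions.

## 4. Conclusion

**Methodology**

- The limits of RP-PCA follow from the convergence of one $(K+1)\times(K+1)$ matrix at fixed real points.
- Its eigenvalues count the outliers, and the poles of $(I-\Phi)^{-1}$ give the correlations.

**Results**

- The signal matrix keeps its form under cross-sectional correlation, with $\kappa(z)$ in place of $c\sigma_e^2$.
- Raising $\gamma$ still cannot lower any $\theta_i(z)$. Indeed, if $M_0$ is the signal matrix for $\gamma=0$, then $M=\Gamma M_0\Gamma$ has the same eigenvalues as $M_0^{1/2}\Gamma^2M_0^{1/2}$.

## Appendix: Proof of Theorem 1

Inverses below exist with probability tending to one. Objects that involve them may be defined arbitrarily on the exceptional event.

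### A.1 Two elementary lemmas

**Lemma 1: Factorization.** *Let $S$ be symmetric, let $z$ exceed its largest eigenvalue, and put $\Psi=Y^\top(z-S)^{-1}Y$.*

1. *$S+YY^\top$ has as many eigenvalues above $z$ as $\Psi$ has above $1$.*
2. *$z-S-YY^\top$ is invertible if and only if $I-\Psi$ is, and then*
$$Y^\top(z-S-YY^\top)^{-1}Y=(I-\Psi)^{-1}-I.$$

*Proof.* With $E=(z-S)^{-1/2}Y$, we have $\Psi=E^\top E$ and
$$z-S-YY^\top=(z-S)^{1/2}(I-EE^\top)(z-S)^{1/2}.$$
The matrices $EE^\top$ and $E^\top E$ have the same nonzero eigenvalues. Sylvester's law of inertia gives part 1 and the invertibility claim. Finally, $E^\top(I-EE^\top)^{-1}E=(I-E^\top E)^{-1}-I$. ∎

**Lemma 2: Invariant directions.** *Let $P$ be a random $n\times r$ matrix, with $r$ fixed and $n\to\infty$. Suppose its law is invariant under left multiplication by orthogonal matrices, and $P^\top P\xrightarrow{p}I_r$. Let $C$ be symmetric and independent of $P$, with $\|C\|=O_p(1)$. Then*
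$$P^\top CP-\tfrac1n(\operatorname{tr}C)\,I_r\xrightarrow{p}0.$$

*Proof.* Fix a unit vector $a$. The vector $Pa$ has the law of $\|Pa\|\,g/\|g\|$, where $g$ is an independent standard Gaussian vector. Both $\|Pa\|$ and $\|g\|^2/n$ tend to $1$ in probability. Given $C$, the variable $g^\top Cg/n$ has mean $\operatorname{tr}C/n$ and variance at most $2\|C\|^2/n$. Apply Chebyshev's inequality and polarize in $a$. ∎

### A.2 The limit at one real point

The $T\times(K+1)$ matrix
$$U=T^{-1/2}\big((F-\mathbb 1\hat\mu_F^\top)\hat\Sigma_F^{-1/2},\ \mathbb 1\big)$$
has orthonormal columns. It satisfies $(I-UU^\top)F=0$ and
$$I+\tfrac\gamma T\mathbb 1\mathbb 1^\top=(I-UU^\top)+U\Gamma^2U^\top .$$
Therefore
$$S_\gamma=S+YY^\top,\qquad e^\top e/T=S+ZZ^\top,\tag{4}$$
where
$$S=\frac{e^\top(I-UU^\top)e}{T},\qquad Z=\frac{e^\top U}{\sqrt T},\qquad Y=\frac{X^\top U\Gamma}{\sqrt T}=\Lambda\hat A+Z\Gamma,$$
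and $\hat A=(\hat\Sigma_F^{1/2},\sqrt{1+\gamma}\,\hat\mu_F)\xrightarrow{p}A$.

By (4), $\|Z\|=O_p(1)$. By (4) and interlacing, $S$ has limiting eigenvalue distribution $m$, and its $i$-th largest eigenvalue tends to $b$ for each fixed $i$.

Fix $z>b$ and put $R=(z-S)^{-1}$, so that $\|R\|=O_p(1)$. The claim is that
$$\Phi_N(z):=Y^\top RY\xrightarrow{p}\Phi(z).\tag{5}$$
Expanding $Y=\Lambda\hat A+Z\Gamma$ leaves three terms.

*Loadings.* $\Lambda$ is independent of $(R,Z)$, so Lemma 2 gives $\Lambda^\top R\Lambda\xrightarrow{p}G(z)I$.

*Cross term.* The matrix $RZZ^\top R$ has trace $O_p(1)$. Lemma 2 applied to it gives $\Lambda^\top RZ\xrightarrow{p}0$.

*Noise.* Lemma 1, applied to the second decomposition in (4), gives
$$(I-Z^\top RZ)^{-1}-I=U^\top CU,\qquad C=\tfrac1T\,e\,(z-e^\top e/T)^{-1}e^\top .$$
Here $\|C\|=O_p(1)$ and $\operatorname{tr}C/T\xrightarrow{p}q(z)$. The matrix $C$ is independent of $U$. Its law is invariant under orthogonal conjugation, because $Oe$ has the law of $e$. We may therefore replace $U$ by $OU$, with $O$ an independent Haar orthogonal matrix, without changing the law of $U^\top CU$. Lemma 2 now gives $U^\top CU\xrightarrow{p}q(z)I$, and hence $Z^\top RZ\xrightarrow{p}H(z)I$.

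These three limits prove (5).

### A.3 Eigenvalues

By Lemma 1 and (5), the following hold for fixed $z$ with probability tending to one.

- If $z>\zeta_i$, then $\Phi_N(z)$ has fewer than $i$ eigenvalues above $1$, so $\hat\theta_i\le z$.
- If $b<z<\zeta_i$, then it has at least $i$ such eigenvalues, so $\hat\theta_i>z$.

Also $\hat\theta_i\ge b-o_p(1)$, since $S_\gamma\succeq S$. This proves (a).

### A.4 Eigenvectors

Put $x_j=Y^\top v_j$. Fix $\zeta\in\{\zeta_1,\dots,\zeta_k\}$ and let $J=\{j:\zeta_j=\zeta\}$. Choose $\delta>0$ so that distinct values of $\zeta_j$ are at least $3\delta$ apart. For fixed $\eta\in(0,\delta)$, the matrix $I-\Phi(\zeta+\eta)$ is invertible. Lemma 1, the spectral decomposition of $S_\gamma$, and (5) give
$$\sum_{j=1}^N\frac{\eta}{\zeta+\eta-\hat\theta_j}\,x_jx_j^\top\ \xrightarrow{p}\ \eta\big(I-\Phi(\zeta+\eta)\big)^{-1}-\eta I.\tag{6}$$

We let $N\to\infty$ first and then $\eta\downarrow0$. By (a) and the ordering of the eigenvalues, the following hold with probability tending to one.

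- All weights with $j\notin J$ are at most $\eta/\delta$ in absolute value. These terms contribute $O(\eta)$ in total, because $\sum_j\|x_j\|^2=\operatorname{tr}YY^\top\le(K+1)\hat\theta_1$.
- All weights with $j\in J$ are positive.

Moreover, for each fixed $j\in J$ the weight tends to $1$ in probability. It remains to compute the limit of the deterministic right side of (6).

**Case $\zeta>b$.** Here $J$ is finite. Let $Q=(u_j)_{j\in J}$. By (2),
$$L:=-Q^\top\Phi'(\zeta)Q=\operatorname{diag}\big(1/(\zeta\rho_j^2)\big)_{j\in J}.$$
In an orthonormal basis extending $Q$,
$$I-\Phi(\zeta+\eta)=\begin{pmatrix}\eta L+O(\eta^2)&O(\eta)\\O(\eta)&L_\perp+O(\eta)\end{pmatrix},$$
with $L_\perp$ invertible. By block inversion, the right side of (6) tends to $QL^{-1}Q^\top$. Thus
$$\sum_{j\in J}x_jx_j^\top\xrightarrow{p}\sum_{j\in J}\zeta\rho_j^2\,u_ju_j^\top .$$
Two matrices of equal size with $P_1P_1^\top=P_2P_2^\top$ differ by a right orthogonal factor. By compactness, $(x_j)_{j\in J}$ therefore converges in probability to $(\sqrt\zeta\,\rho_ju_j)_{j\in J}$ after right multiplication by a suitable orthogonal matrix.

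**Case $\zeta=b$.** The terms of (6) with $j\in J$ are positive semidefinite. So $x_j\xrightarrow{p}0$ for each fixed $j\in J$, provided the right side of (6) tends to zero. This amounts to
$$\frac{\eta}{1-\varphi_i(b+\eta)}\to0\qquad\text{for all }i\le K+1.$$
If $\varphi_i(b+)\ne1$, this is immediate.

Suppose $\varphi_i(b+)=1$. If $i>k$, then also $\varphi_k(b+)=1$, because $\zeta_k=b$. In either case (P2) gives $G'(b+)=-\infty$. Then $H'=c(G+zG')/(1+q)^2$ also tends to $-\infty$ at $b$. Letting $z\downarrow b$ in (1) gives
$$\frac{1-\varphi_i(b+\eta)}\eta\ \ge\ \min\Big\{\frac{G(b+)-G(b+\eta)}{\eta\,G(b+)},\ \frac{H(b+)-H(b+\eta)}{\eta\,H(b+)}\Big\}\to\infty,$$
as required.

By (P1), each set $J$ of the first case lies within $\{1,\dots,k\}$. Collect the corresponding orthogonal matrices into $O_N$, with the identity on the remaining indices. With $V=\hat\Lambda O_N$, the two cases give
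$$Y^\top V\xrightarrow{p}\Xi D^{1/2}.\tag{7}$$

### A.5 Correlations

Let $y$ be the last column of $Y$, so that $S_{-1}=S_\gamma-yy^\top$. Since $\hat FO_N=XV$, the definition of $Y$, part (a) and (7) give
$$\hat\Sigma_F^{-1/2}\,\widehat{\mathrm{Cov}}(F,XV)=\begin{pmatrix}I_K&0\end{pmatrix}Y^\top V\xrightarrow{p}\begin{pmatrix}I_K&0\end{pmatrix}\Xi D^{1/2},$$
$$\widehat{\mathrm{Var}}(XV)=V^\top S_\gamma V-V^\top yy^\top V\xrightarrow{p}D-D^{1/2}\xi\xi^\top D^{1/2}=\Sigma_{\hat F}.$$
This proves (b), once $\Sigma_{\hat F}$ is known to be nonsingular.

### A.6 The limiting variance is nonsingular

The source's formula presupposes this fact. In the setting of the Corollary it is immediate, since $\|\xi\|\le\max_i\rho_i<1$.

For general $\Sigma$, suppose $\Sigma_{\hat F}a=0$ with $a\ne0$. The matrix $S_{-1}$ is positive semidefinite with norm $O_p(1)$, so $S_{-1}Va\xrightarrow{p}0$. Equivalently,
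$$y\,(y^\top Va)=VDa+o_p(1).$$
By (7), $y^\top Va$ converges to a constant. This constant is nonzero, because $\|VDa\|=\|Da\|>0$ and $\|y\|=O_p(1)$. Hence $\gamma>-1$ and $y=Vh+o_p(1)$ for a fixed vector $h$.

The columns of $S_{-1}V=S_\gamma V-yy^\top V$ are then within $o_p(1)$ of the range of $V$. Thus $S_{-1}V=V\Sigma_{\hat F}+o_p(1)$. If $\pi$ is the characteristic polynomial of $\Sigma_{\hat F}$, it follows that $\pi(S_{-1})y\xrightarrow{p}0$.

Now $y=\sqrt{1+\gamma}\,(\Lambda\hat\mu_F+\bar e)$, where the residual mean $\bar e\sim N(0,\Sigma/T)$ is independent of $(F,\Lambda,S_{-1})$. Any Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. By the Paley–Zygmund inequality, $\|g\|^2\ge\frac12\operatorname{tr}\operatorname{Cov}(g)$ with probability at least $1/12$. Applied conditionally to $\pi(S_{-1})y$, this gives
$$\tfrac1T\operatorname{tr}\big(\Sigma\,\pi(S_{-1})^2\big)\xrightarrow{p}0 .$$

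Finally, $e^\top e/T\preceq(\|\epsilon\|^2/T)\,\Sigma$ with $\|\epsilon\|^2/T=O_p(1)$. Also, $S_{-1}$ differs from $e^\top e/T$ by a matrix of bounded rank and norm $O_p(1)$. Therefore $\int\lambda\,\pi(\lambda)^2\,dm(\lambda)=0$. This is impossible, because $m$ has positive mass and a density on $(0,\infty)$. The proof of Theorem 1 is complete. ∎

## References

- Bai, Z. D. and J. W. Silverstein (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Annals of Probability* 26, 316–345.
- Benaych-Georges, F. and R. R. Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics* 227, 494–521.
- Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111, 120–135. arXiv:1103.2221.
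- Bocchi, D., G. Biroli, C. Cammarota and F. Ricci-Tersenghi (2026). Discontinuous BBP transitions. arXiv:2604.27992.
- Geng, R., Z. He, D.-Z. Liu and G. Zou (2026). BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
- Knowles, A. and J. Yin (2013). The isotropic semicircle law and deformation of Wigner matrices. *Communications on Pure and Applied Mathematics* 66.
- Lettau, M. and M. Pelger (2020). Estimating latent asset-pricing factors. *Journal of Econometrics* 218, 1–31.
- Noiry, N. (2019). Spectral measures of spiked random matrices. arXiv:1903.11731.
- Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168, 244–258.
- Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17, 1617–1642.
- Pelger, M. and M. Lettau (2017). Estimating asset pricing factors from large-dimensional panel data. UC Berkeley Risk Seminar, January 24.
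- Shmalo, Y. (2026). Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces. arXiv:2608.19594.
- Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis* 55, 331–339.
- Silverstein, J. W. and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* 54, 295–309.
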